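\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\Err}{\mathcal{E}}

\begin{document}

\title{Global convergence of an adversarial training scheme\\
for penalized robust utility maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo, Langren\'e, Loeper and Ning proposed to solve utility maximization under
penalized volatility uncertainty by training two generators against each other.
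We analyse a version of this method: projected stochastic gradient
descent--ascent with one generator per player and date, clipped outputs, and
linear or nearly linear dependence on the trained parameters. We treat zero-sum
stochastic differential games, with controlled volatility, whose Isaacs equation
has a smooth solution with a strongly stable saddle point. The error, averaged
over the iterations, tends to zero up to discretization and approximation errors.
This holds for every initialization and every finite horizon, and the two
learning rates may be equal. We verify the hypotheses for the portfolio problem
with a smooth utility whose relative risk aversion lies between two positive
constants, a strongly convex penalty, a ball of covariance matrices and wide
allocation limits. There, polynomially many samples in $1/\delta$ give a rule
whose worst-case payoff is within $\delta$ of the value in expectation. We also
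show that the static game, contrary to an earlier claim, has no value for one
asset, a negative power utility, a quadratic penalty and a wide volatility range.
The training converges in this example too.
\end{abstract}

\noindent AMS subject classifications: 49N70, 91A15, 91G10, 91G60, 68T07

\section{Introduction}

This paper concerns the computation of robust investment strategies in continuous
time. In the model of \citet{merton}, the investor knows the drift and the
covariance of the assets. In robust models these parameters are chosen by an
adversary, usually within a fixed set. \citet{biagini} and \citet{neufeld} solved
such problems for logarithmic and power utilities, and \citet{bartl} developed a
duality theory for general utilities.

\citet{guo} made the adversary pay a convex penalty for its choice of covariance.
The problem is then a two-player zero-sum stochastic differential game (SDG) in
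which both players act on the volatility of wealth. They solved it explicitly for
logarithmic utility. For other utilities they proposed an algorithm modelled on
generative adversarial networks (GANs). Each player has one network per date, as
in \citet{hane}, and the players take turns making gradient steps on the
simulated payoff. \citet{krach} extended the approach to markets with frictions.
The numerical results are good, but we know of no proof that such training finds
the solution. The payoff is in general neither concave in the investor's
parameters nor convex in the market's, and descent--ascent can cycle even in
bilinear games. Moreover, the training data are generated by the current
strategies and change with them.

Several convergence results are known for a single controller. \citet{reisinger}
proved linear convergence of a policy gradient method for drift control, under
conditions such as a short horizon or a sufficiently convex cost. \citet{zhoulu}
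studied a gradient flow in function space under regularity assumptions.
\citet{davey} allowed a controlled diffusion coefficient, with linear dynamics
and convex costs. Closest in spirit to our work are \citet{bhandari} and
\citet{chen}. They used backward induction, with separate parameters at each
date, to exclude suboptimal stationary points in finite-horizon decision
problems. Convergence then follows because the objective improves along the
iterations, a property that games do not have.

For games, \citet{zhang} analysed nested gradient methods in the linear-quadratic
case, and \citet{hambly} analysed natural gradients in linear-quadratic games
with enough noise. \citet{daskalakis} treated finite Markov games, with widely
separated learning rates and a bound on the mismatch between state distributions.
\citet{veeravalli} recently studied policy gradient methods for continuous-time
robust decision processes. To our knowledge, there is no global guarantee for
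sample-based descent--ascent with equal learning rates in nonlinear games with
controlled volatility.

We obtain three results. The first, Theorem~\ref{thm:main}, is such a guarantee.
It applies to SDGs whose Isaacs equation has a smooth solution and whose
Hamiltonian has a strongly stable saddle point. It bounds the mean error of the
iterates by an optimization term, which can be made of order $K^{-1/2}$ after $K$
iterations, plus the discretization and approximation errors. The horizon and the
initialization are arbitrary. No convexity in the state and no exploration
condition are required.

The second, Theorem~\ref{thm:portfolio}, applies this to the problem of
\citet{guo} under conditions on the data alone. These allow any number of assets,
logarithmic and power utilities, and all the penalties used in that paper,
provided that the covariance ranges over a ball and the allocation limits are
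wide. The trained rule is nearly optimal against \emph{every} admissible
covariance process, including those never met in training, and the cost is
polynomial in the accuracy.

The third, Theorem~\ref{thm:static}, concerns the static game, in which both
players choose processes adapted to the noise. Proposition~2 of \citet{guo}
asserts that this game has a value, equal to that of the SDG. We give a
counterexample. Thus the training cannot be explained by the existence of a
static equilibrium, although each player treats the other's actions as fixed when
computing a gradient.

The main step in the convergence proof is the following. The back-propagated
gradient at a given date differs from the gradient of the Isaacs Hamiltonian only
because of errors made at \emph{later} dates on the same path. If date $t$ is
given the weight $e^{\beta t}$, with $\beta$ large, this difference becomes
negligible, and the weighted distance to the optimal parameters is a Lyapunov
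function. The weights occur only in the proof. We borrow several tools. Comparing
an adjoint process with the solution of a PDE is the uniqueness argument of
\citet{mpy}, and exponential weights are standard for backward equations
\citep{epq}. The resulting inequality is a form of variational stability
\citep{mz}, which we use as in \citet{njls}. Constraints are handled with the
normal map of \citet{robinson}.

Our scheme is not identical to the implementation of \citet{guo}. We use
projected gradient steps on fresh samples, in place of Adam on a fixed sample.
Our generators take only the state as input, their outputs are clipped, and they
are linear or nearly linear in the trained parameters.

Section~\ref{sec:problem} formulates the portfolio problem, and
Section~\ref{sec:games} places it in a general class of games.
Section~\ref{sec:static} treats the static game. Section~\ref{sec:gan} describes
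the training scheme, and Section~\ref{sec:conv} states the convergence theorems.
The proofs are in the appendices.

\section{Problem formulation}\label{sec:problem}

There are $d$ risky assets with constant drift $\mu$ and a risk-free asset with
rate $r$. We assume that $\hat\mu:=\mu-r\mathbf 1\neq0$. The investor chooses
proportions $\alpha_t$ in a compact convex set $A\subset\R^d$. The market chooses
a covariance $\Sigma_t$ in a compact convex set $B$ of positive definite
matrices. Let $\mathcal A$ and $\mathcal B$ be the sets of such processes that
are progressively measurable for the filtration of a $d$-dimensional Brownian
motion $W$. Matrices carry the Frobenius inner product, which we denote by a dot.

If $X$ is the wealth, with $X_0>0$, then $Y_t=\ln X_t+r(T-t)$ satisfies
\begin{equation}\label{eq:Y}
dY_t=\bigl(\alpha_t\tp\hat\mu-\tfrac12\alpha_t\tp\Sigma_t\alpha_t\bigr)dt
+\alpha_t\tp\Sigma_t^{1/2}dW_t,\qquad Y_0=y_0 .
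\end{equation}
Given a utility $U$, a penalty $F$ and $\lambda_0>0$, the payoff is
\[
J(\alpha,\Sigma)=\E\Bigl[g(Y_T)+\lambda_0\int_0^TF(\Sigma_t)\,dt\Bigr],
\qquad g(y)=U(e^y).
\]

\subsection{Robust value functions}

The lower and upper values of the \emph{static game} are
\[
\underline u=\sup_{\alpha\in\mathcal A}\inf_{\Sigma\in\mathcal B}J(\alpha,\Sigma),
\qquad
\bar u=\inf_{\Sigma\in\mathcal B}\sup_{\alpha\in\mathcal A}J(\alpha,\Sigma).
\]
A player may instead use a \emph{feedback rule}, which makes the action depend on
the observed wealth. We call $v_0$ the \emph{value of the feedback game} if the
investor has a rule giving $J\ge v_0$ against every $\Sigma\in\mathcal B$, and
the market has a rule giving $J\le v_0$ against every $\alpha\in\mathcal A$. In
that case $\underline u\le v_0\le\bar u$.

\subsection{Assumptions}

\begin{assumption}\label{as:U}
The utility is in $C^4(0,\infty)$, with $U'>0$. The relative risk aversion
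$R_U(y)=-e^yU''(e^y)/U'(e^y)$ lies between two positive constants and has bounded
first and second derivatives.
\end{assumption}

\begin{assumption}\label{as:F}
The penalty is $C^2$ near $B$, strongly convex on $B$, and normalized so that
$\min_BF=0$. Moreover, either \textup{(i)} $B$ is a closed ball in the space of
symmetric matrices, or \textup{(ii)} $g'$ is bounded.
\end{assumption}

Logarithmic and power utilities satisfy Assumption~\ref{as:U}. For $d=1$,
condition (i) allows any compact interval in $(0,\infty)$. The penalties
$|\Sigma-\Sigma_0|^2$, $|\Sigma|^2$ and, for $d=1$,
$(\sqrt\Sigma-\sqrt{\Sigma_0})^2$ with $\Sigma_0>0$ are strongly convex on $B$.
The normalization only shifts $J$ by a constant.

\section{Regular two-player zero-sum stochastic differential games}\label{sec:games}

Consider now a state in $\R^m$ and controls $z=(z^1,z^2)$ in $Z=Z^1\times Z^2$,
where each $Z^i$ is a compact convex subset of a Euclidean space. The dynamics
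and the payoff are
\[
dY_t=b(Y_t,z_t)\,dt+\sigma(Y_t,z_t)\,dW_t,\quad Y_0=y_0,\qquad
J=\E\Bigl[g(Y_T)+\int_0^T\ell(Y_t,z_t)\,dt\Bigr].
\]
Player~1 maximizes and player~2 minimizes. Given a function $V(t,y)$, we set
\[
\mathcal L^z=b\cdot\nabla+\tfrac12\sigma\sigma\tp\cdot\nabla^2,\qquad
H(t,y,z)=\ell+\mathcal L^zV,\qquad G^i=(-1)^i\nabla_{z^i}H,\qquad G=(G^1,G^2).
\]
To cover power utilities we use two positive weights $\omega_1,\omega_2\in
C^2(\R^m)$ with $|\nabla\omega_i|+|\nabla^2\omega_i|\le C\omega_i$. We write
$\omega=\min(\omega_1,\omega_2)$ and
$\|z\|_y^2=\omega_1(y)|z^1|^2+\omega_2(y)|z^2|^2$. On a first reading one may
take $\omega_1=\omega_2=1$.

\begin{defn}\label{def:regular}
The game is \emph{regular}, with exponent $\nu\in(0,1]$, if the following
conditions hold.
\begin{enumerate}
\item[(R1)] The functions $b,\sigma,\ell$ are $C^1$ near $\R^m\times Z$. They and
their first derivatives are bounded and Lipschitz on $\R^m\times Z$.
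\item[(R2)] There is $V\in C^{1,2}([0,T]\times\R^m)$, and a saddle point
$z^*(t,y)$ of $H(t,y,\cdot)$ on $Z$ which is uniformly Lipschitz in $y$, such that
\[
\partial_tV+H(t,y,z^*(t,y))=0,\qquad V(T,\cdot)=g .
\]
The gradient $p=\nabla V$ is also in $C^{1,2}$. Each
$\psi\in\{p,\partial_tp,\nabla p,\nabla^2p\}$ satisfies, for $|y-y'|\le1$,
\[
|\psi(t,y)|\le C\omega(y),\qquad
|\psi(t,y)-\psi(t',y')|\le C\omega(y)\bigl(|t-t'|^{1/2}+|y-y'|\bigr)^\nu .
\]
\item[(R3)] There are $c_0,C_0>0$ such that, at every $(t,y)$, for all $z\in Z$
and $i=1,2$,
\begin{gather}
G(z)\cdot(z-z^*)\ge c_0\|z-z^*\|_y^2,\label{eq:stable}\\
|G^i(z)-G^i(z^*)|^2+|\nabla_yH(z)-\nabla_yH(z^*)|^2
\le C_0\,\omega_i\|z-z^*\|_y^2 .\label{eq:lip}
\end{gather}
Here $\nabla_yH$ is taken with the control held fixed.
\end{enumerate}
\end{defn}

Inequality \eqref{eq:stable} is what we mean by a strongly stable saddle point.
With unit weights, it holds if $H$ is uniformly strongly concave in $z^1$ and
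strongly convex in $z^2$, and \eqref{eq:lip} follows from (R1) and (R2). These
conditions involve only the true solution $V$. Nothing is assumed about the
payoffs of the strategies met during training.

\begin{prop}\label{prop:portfolio}
Let Assumptions \ref{as:U} and \ref{as:F} hold. There is $\rho_0$, independent of
$A$, such that if $A\supset\{|a|\le\rho_0\}$, then the portfolio game is regular
with
\[
z=(a,\Sigma),\qquad\omega_1=g',\qquad\omega_2=1+g',\qquad\nu=\tfrac12 .
\]
The feedback game has the value $v_0=V(0,y_0)$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:portfolio}.
\end{proof}

The next class includes robust control under penalized drift uncertainty, in any
dimension.

\begin{prop}\label{prop:drift}
Suppose that $\sigma$ is constant with $\sigma\sigma\tp$ invertible, that $b$ is
affine in $z$, and that $\ell$ is uniformly strongly concave in $z^1$ and
strongly convex in $z^2$. Suppose that $b,\ell,g$ are smooth and, for $z\in Z$,
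bounded together with all their derivatives. Then the game is regular, with unit
weights and $\nu=\frac12$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:drift}.
\end{proof}

\section{Non-existence of a value for the static game}\label{sec:static}

It is known that open-loop and feedback games can differ. Examples are given by
\citet{sunyong} in the linear-quadratic case, and by Buckdahn in
\citet{phamzhang}. \citet{lzz} study the open-loop problem in general. The next
result shows that the difference occurs in the present model. As the volatility
range widens, the static investor can guarantee little more than the utility of
holding cash.

\begin{thm}\label{thm:static}
Let $d=1$ and $U(x)=x^\gamma/\gamma$ with $\gamma<0$. Let
$F(\Sigma)=(\Sigma-\Sigma_0)^2$ or $(\sqrt\Sigma-\sqrt{\Sigma_0})^2$. Let
$B=[\underline\Sigma,\bar\Sigma]$ with $0<\underline\Sigma<\Sigma_0<\bar\Sigma$,
and let $A\supset[-1,1]$. For all $T$, $\lambda_0$ and $y_0$ there are $c,C>0$,
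independent of $A$ and $\bar\Sigma$, such that for $\bar\Sigma\ge C$,
\[
g(y_0)\le\underline u\le g(y_0)+C\bar\Sigma^{-1/4},\qquad\bar u\ge g(y_0)+c .
\]
If $A$ is as in Proposition~\ref{prop:portfolio}, then also $v_0\ge g(y_0)+c$.
In particular, the static game has no value when $\bar\Sigma$ is large.
\end{thm}

\begin{proof}
See Appendix~\ref{app:static}.
\end{proof}

\begin{rem}
Proposition~2 of \citet{guo} is stated for utilities defined on $\R$. Fix $A$ and
$B$ with $\underline u<\bar u$, and replace $U$ by its tangent line below a level
$x_1>0$. This changes $J$ by at most $\E[|U(X_T)|\mathbf 1_{\{X_T<x_1\}}]$, which
tends to zero with $x_1$, uniformly over the controls. The gap therefore persists
under the hypotheses of that proposition. Its proof treats the saddle point of
the Hamiltonian as a pair of fixed processes, whereas that point depends on
wealth.
\end{rem}

\section{Generative adversarial networks}\label{sec:gan}

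Let $h=T/N$, $t_n=nh$ and $\Delta W_n=W_{t_{n+1}}-W_{t_n}$. For each $n<N$,
player $i$ has a generator $f^i_n(\theta^i_n,y)$ with its own parameter
$\theta^i_n$ in a compact convex set $\Theta^i_n$. The action is the clipped
output
\[
z^i_n(\theta,y)=\Pi_{Z^i}f^i_n(\theta^i_n,y),
\]
where $\Pi$ denotes Euclidean projection. We write
$\mathcal H(y,z,P,Q)=\ell(y,z)+b(y,z)\cdot P+\sigma(y,z)\cdot Q$. We fix learning
rates $\eta_1,\eta_2>0$, a constant $\kappa>0$, and numbers
$\chi_{ij}\in\{0,1\}$ which say whether player $i$ differentiates through the
generators of player $j$.

\begin{algo}[One update of player $i$]\label{alg}\leavevmode
\begin{enumerate}
\item \emph{Forward pass.} Draw a fresh Brownian path. Set $Y_0=y_0$ and
\[
f^j_n=f^j_n(\theta^j_n,Y_n),\qquad z^j_n=\Pi_{Z^j}f^j_n,\qquad
Y_{n+1}=Y_n+b(Y_n,z_n)h+\sigma(Y_n,z_n)\Delta W_n .
\]
\item \emph{Back-propagation.} Set $\hat P_N=\nabla g(Y_N)$ and, for
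$n=N-1,\dots,0$,
\begin{equation}\label{eq:backprop}
\hat P_n=\hat P_{n+1}+h\nabla_y\mathcal H_n
+h\sum_{j=1}^2\chi_{ij}(D^j_n)\tp\nabla_{z^j}\mathcal H_n .
\end{equation}
The subscript on $\mathcal H$ means evaluation at
$(Y_n,z_n,\hat P_{n+1},\hat P_{n+1}\Delta W_n\tp/h)$. The matrix $D^j_n$ is the
Jacobian of $z^j_n(\theta,\cdot)$ at $Y_n$, or zero if this does not exist.
\item \emph{Gradient step.} For every $n$, set
\begin{align*}
S^i_n&=(-1)^i\nabla_{z^i}\mathcal H_n+\kappa\,\omega_i(Y_n)(f^i_n-z^i_n),\\
\theta^i_n&\leftarrow\Pi_{\Theta^i_n}
\bigl(\theta^i_n-\eta_i\nabla_\theta f^i_n(\theta^i_n,Y_n)\tp S^i_n\bigr).
\end{align*}
\end{enumerate}
\end{algo}

An iteration of the \emph{alternating} scheme updates player~1 and then player~2.
In the \emph{simultaneous} scheme, both updates are computed from the same
parameters. We write $\theta^{(k)}$ for the parameters after $k$ iterations.

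The choice $\chi_{ij}=\mathbf 1_{\{i=j\}}$ treats the opponent's actions as
constants, as in Algorithm~3 of \citet{guo}. The choice $\chi\equiv1$ is full
back-propagation. The choice $\chi\equiv0$ uses the gradient of the static game,
like the lean adjoint of \citet{adjoint}. When the outputs lie in $Z$, Step~3 is
an ordinary projected gradient step. Otherwise the gradient is passed straight
through the clipping, and the term in $\kappa$ pulls the output back.

The function that the generators should learn is
\begin{equation}\label{eq:target}
f^{*i}(t,y)=z^{*i}(t,y)-\frac{G^i(t,y,z^*(t,y))}{\kappa\,\omega_i(y)} .
\end{equation}
The first-order conditions at the saddle point give $\Pi_{Z^i}f^{*i}=z^{*i}$, and
$f^*=z^*$ wherever $z^*$ is interior. We measure the error along the paths
generated by $\theta$ itself:
\[
\Err(\theta)=h\sum_{n=0}^{N-1}\E\bigl\|f_n(\theta_n,Y_n)-f^*(t_n,Y_n)\bigr\|_{Y_n}^2 .
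\]
Since projections are nonexpansive, $\Err$ also bounds the corresponding error of
the actions.

\begin{assumption}\label{as:net}
Each $\Theta^i_n$ has diameter at most $R$. Each $f=f^i_n$ is $C^1$ in $\theta$
and $\Lambda$-Lipschitz in $y$, with $|f(\theta,0)|\le\Lambda$ and
$\|\nabla_\theta f(\theta,y)\|_{\rm op}\le Me^{|y|}$. There is
$\bar\theta^i_n\in\Theta^i_n$ such that, for all $\theta\in\Theta^i_n$ and all $y$,
\begin{equation}\label{eq:approx}
\bigl|f(\theta,y)+\nabla_\theta f(\theta,y)(\bar\theta^i_n-\theta)
-f^{*i}(t_n,y)\bigr|\le\varepsilon e^{|y|}.
\end{equation}
\end{assumption}

If $f$ is linear in $\theta$, then $\varepsilon$ is just an approximation error.
In general it also contains the Taylor remainder in $\theta$, which is small in
the regime of lazy training \citep{chizat}.

\section{Convergence of the training}\label{sec:conv}

\subsection{Convergence for regular games}

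\begin{thm}\label{thm:main}
Let the game be regular, and let $\kappa\ge\kappa_0:=\max(c_0,2C_0/c_0)$. Suppose
that Assumption~\ref{as:net} holds and that the functions
$\chi_{ij}\omega_j/\omega_i$ are bounded. Then, for both schemes, every
initialization in $\prod_{i,n}\Theta^i_n$, and all $N,K\ge1$ and
$\eta_1,\eta_2>0$,
\begin{equation}\label{eq:main}
\frac1K\sum_{k=0}^{K-1}\E\,\Err(\theta^{(k)})\le
C\Bigl(\frac{R^2}{K\min(\eta_1,\eta_2)}+\frac{M^2\max(\eta_1,\eta_2)}{h}
+\varepsilon^2+h^\nu\Bigr).
\end{equation}
The constant $C$ depends only on $\kappa$, $\Lambda$ and the game, including $T$,
$y_0$ and the weights.
\end{thm}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The condition on $\chi$ always holds if $\chi$ is diagonal, or if the weights are
equal. With $\eta_1=\eta_2=(R/M)\sqrt{h/K}$, the first two terms add up to
$2RM/\sqrt{hK}$. Note that \eqref{eq:main} bounds the average of the errors, and
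not merely the error of an average. It therefore excludes persistent cycling far
from the solution. The constant given by our proof grows at least exponentially
with $T$ and $\Lambda$, and it may depend on the dimension.

\begin{rem}
The proof needs separate parameters at each date, and shared parameters can
create spurious minima even for one player. Take $dY=z\,dt$, $y_0=0$ and the cost
$\frac12\int_0^2z^2dt$. Use $z=\theta$ on $[0,1)$ and $z=16\theta(1-Y)^+$ on
$[1,2]$, with $\theta\in[0,2]$. This family is linear in $\theta$ and contains the
optimum $\theta=0$. Its cost is
$\frac12\theta^2+4\theta((1-\theta)^+)^2(1-e^{-32\theta})$, which is smaller at
$1$ than at $\frac12$ and at $2$. So it has a second local minimum.
\end{rem}

\begin{rem}
For the simultaneous scheme, the proof never compares the generators at two
different iterations. They may therefore contain further hidden parameters,
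updated by any rule that does not use future samples. It suffices that
Assumption~\ref{as:net} holds for all values of these parameters, with the same
constants, sets $\Theta^i_n$ and points $\bar\theta^i_n$.
\end{rem}

\subsection{Worst-case performance of the trained portfolio}

For the portfolio problem we use ReLU networks with one fixed hidden layer:
\begin{equation}\label{eq:relu}
f(\theta,y)=\theta_\circ+\sum_{j=-N}^{N-1}\theta_j\int_0^y
\mathbf 1_{[j,\,j+1)}(\sqrt N\,x)\,dx,\qquad|\theta_\circ|\le\Lambda,\quad
|\theta_j|\le\Lambda .
\end{equation}
The coefficients are vectors for the investor and symmetric matrices for the
market. The projection in Step~3 clips each coefficient separately.

A parameter $\theta$ gives each player a feedback rule in continuous time: use
$z^i_n(\theta,Y_{t_n})$ on $[t_n,t_{n+1})$. Let $\underline J(\theta)$ be the
infimum over $\Sigma\in\mathcal B$ of the payoff of the investor's rule. Let
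$\bar J(\theta)$ be the supremum over $\alpha\in\mathcal A$ of the payoff of the
market's rule. The payoff seen in training lies between these two numbers.

\begin{thm}\label{thm:portfolio}
Let Assumptions \ref{as:U} and \ref{as:F} hold, let $A$ and the weights be as in
Proposition~\ref{prop:portfolio}, and let $\kappa\ge\kappa_0$. Suppose that
$\chi_{12}=0$ or that $\inf g'>0$. Fix a sufficiently large $\Lambda$. Then there
are $C,\vartheta>0$ with the following property for every $N\ge1$.

Train the networks \eqref{eq:relu} by either scheme, from any initialization,
with $\eta_1=\eta_2=N^{-3/2}$ and $K\ge N^3$. Let $\hat\theta$ be chosen uniformly
among $\theta^{(0)},\dots,\theta^{(K-1)}$. Then
\[
\E\,\Err(\hat\theta)\le CN^{-1/2},\qquad
\E\bigl|\underline J(\hat\theta)-v_0\bigr|+\E\bigl|\bar J(\hat\theta)-v_0\bigr|
\le CN^{-\vartheta}.
\]
\end{thm}

\begin{proof}
See Appendix~\ref{app:worst}.
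\end{proof}

An accuracy $\delta$ thus requires $O(\delta^{-3/\vartheta})$ simulated paths,
where $\vartheta$ depends on the model. The theorem covers the example of
Theorem~\ref{thm:static} when $A$ is wide. For large $\bar\Sigma$ and then large
$N$, the expected guarantee of the trained rule exceeds that of every static
strategy.

\section{Conclusion}

We have shown that a version of adversarial training, with one nearly linear
generator per player and date, converges globally in regular zero-sum games, up
to discretization and approximation errors. For penalized robust utility
maximization, under Assumptions \ref{as:U} and \ref{as:F} and with wide
allocation limits, it computes the value of the feedback game and nearly optimal
rules at polynomial cost. This value can be strictly larger than the lower value
of the static game. We do not prove convergence of the last iterate. Games whose
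Isaacs equation has no smooth solution, and general deep networks trained with
Adam, also remain open.

\appendix
\section{Appendices}

The letters $c$ and $C$ denote positive constants that may change from line to
line, and $\phi\asymp\psi$ means $c\psi\le\phi\le C\psi$. We use two facts
throughout. First, $\omega_i(y')\le\omega_i(y)e^{C|y-y'|}$. Second, since $b$ and
$\sigma$ are bounded, all exponential moments of the state are bounded, uniformly
in time, in the controls and in $N$.

\subsection{Proof of Proposition~\ref{prop:portfolio}}\label{app:portfolio}

Here $\omega=\omega_1=g'$ and $\omega'/\omega=1-R_U$, so the weights are
admissible. Condition (R1) holds because $\Sigma^{1/2}$ is smooth on positive
definite matrices. We construct $V$ by taking marginal utility as the space
variable. This change of variable is classical; see \citet{koz} for a penalized
problem.

\medskip\noindent\emph{Step 1: the worst covariance.}
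At the terminal date, put $s=-\ln U'(e^y)$. Since $ds/dy=R_U$, this is a
bi-Lipschitz change of variable on $\R$. Define $w_T(s)=\omega(y)/R_U(y)$. By
Assumption~\ref{as:U}, $\ln w_T$ has bounded first and second derivatives. Let
$\mathcal W=(0,\infty)$ in case (i) of Assumption~\ref{as:F}, and
$\mathcal W=(0,\sup w_T]$ in case (ii).

The function $\psi(\Sigma)=\frac12\hat\mu\tp\Sigma^{-1}\hat\mu$ is convex, with
$\nabla\psi=-\frac12\Sigma^{-1}\hat\mu\hat\mu\tp\Sigma^{-1}$. On $B$ we have
$\psi\asymp1$ and $|\nabla\psi|\asymp1$. For $w\ge0$ let
\[
\Phi(w)=\min_{\Sigma\in B}\{w\psi(\Sigma)+\lambda_0F(\Sigma)\}.
\]
The minimizer $\hat\Sigma(w)$ is unique, so $\Phi'=\psi(\hat\Sigma)\asymp1$. Since
$\Phi(0)=0$, we have $\Phi(w)\asymp w$. Put
$\Xi(w)=w\nabla\psi(\hat\Sigma)+\lambda_0\nabla F(\hat\Sigma)$. We claim that, for
$w\in\mathcal W$, $\Sigma\in B$ and $\Delta=\Sigma-\hat\Sigma(w)$,
\begin{equation}\label{eq:sharp}
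\Xi(w)\cdot\Delta+\lambda_0\bigl(\nabla F(\Sigma)-\nabla F(\hat\Sigma(w))\bigr)
\cdot\Delta\ge c(1+w)|\Delta|^2 .
\end{equation}
The first term is nonnegative by optimality, and the second is at least
$c|\Delta|^2$. This settles case (ii). In case (i), let $\rho$ be the radius of
$B$. If $\Xi\ne0$, then $\hat\Sigma$ minimizes $\Xi\cdot\Sigma$ over $B$, so the
centre of $B$ is $\hat\Sigma+\rho\,\Xi/|\Xi|$. Expanding
$|\Delta-\rho\,\Xi/|\Xi||^2\le\rho^2$ gives
$2\rho\,\Xi\cdot\Delta\ge|\Xi||\Delta|^2$. As $|\Xi|\ge cw-C$, the claim follows.

Now take $\Sigma=\hat\Sigma(w')$. Optimality at $w'$, convexity of $\psi$ and
\eqref{eq:sharp} give
\[
0\ge\Xi(w')\cdot\Delta\ge(w'-w)\nabla\psi(\Sigma)\cdot\Delta+c(1+w)|\Delta|^2 .
\]
Hence $|\Delta|\le C|w'-w|/(1+w)$. Thus $\hat\Sigma$ and $\Phi'$ are Lipschitz
functions of $\ln w$ on $\mathcal W$.

\medskip\noindent\emph{Step 2: a uniformly parabolic equation.}
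Let $\Psi=\Phi'\circ\Phi^{-1}$ on $\Phi(\mathcal W)$, extended by a constant in
case (ii). We solve
\begin{equation}\label{eq:phi}
\varphi_t+\Psi(\varphi)(\varphi_{ss}+\varphi_s)=0,\qquad
\varphi(T,\cdot)=\varphi_T:=\Phi(w_T).
\end{equation}
By Step~1, $\Psi\asymp1$, $\Psi$ is Lipschitz in $\ln\varphi$, and
$\ln\varphi_T$ has a bounded Lipschitz derivative. The estimates below use only
these bounds.

Suppose first that $\Psi$ is smooth and that $\ln\varphi_T$ is bounded with all
its derivatives. Then \eqref{eq:phi} has a bounded positive classical solution
\citep[Theorem~V.8.1]{lsu}. Fix $s_0$, and let $L$ be the Lipschitz constant of
$\ln\varphi_T$. Regard \eqref{eq:phi} as a linear equation. For large $C$, the
functions $\varphi_T(s_0)\,[2e^{C(T-t)}\cosh L(s-s_0)]^{\pm1}$ are upper and
lower barriers. Hence $\tilde\varphi=\varphi/\varphi_T(s_0)\asymp1$ on
$[0,T]\times[s_0-3,s_0+3]$.

We apply two local estimates for linear uniformly parabolic equations, both valid
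up to $t=T$. A bounded solution with Lipschitz terminal data is H\"older
continuous, whatever the regularity of the coefficients
\citep[Krylov--Safonov; see][Chapter~VII]{lieberman}. So $\ln\tilde\varphi$, and
hence $\Psi(\varphi)$, is uniformly H\"older for $|s-s_0|\le2$. Next, with
uniformly continuous coefficients and $C^{1,1}$ terminal data, the derivatives
$\tilde\varphi_t$ and $\tilde\varphi_{ss}$ are bounded in every $L^q$,
$q<\infty$, for $|s-s_0|\le1$ \citep[Section~IV.10]{lsu}. By the parabolic
Sobolev embedding, $\tilde\varphi$ is then Lipschitz, and $\tilde\varphi_s$ is
bounded and $\frac12$-H\"older, for the parabolic distance
$|t-t'|^{1/2}+|s-s'|$. The constants do not depend on $s_0$.

In general, we truncate and mollify $\ln\varphi_T$, and mollify $\Psi$ in the
variable $\ln\varphi$, keeping the bounds uniform. A subsequence of the solutions
converges to a solution of \eqref{eq:phi} with the same estimates. It is
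classical for $t<T$ by the interior Schauder estimates, and
$\varphi\le\sup\varphi_T$ by the maximum principle. Put
$w=\Phi^{-1}(\varphi)\in\mathcal W$. Then
\[
w_t+\varphi_{ss}+\varphi_s=0,\qquad w(t,s)\asymp w_T(s).
\]
For the parabolic distance, $\ln w$ is Lipschitz, and $\partial_s\ln w$ is bounded
and $\frac12$-H\"older.

\medskip\noindent\emph{Step 3: the function $V$.}
Let $x(t,s)=\int_{-\infty}^se^{s'}w(t,s')\,ds'$. At $t=T$ this equals $e^y$,
because $de^y/ds=e^y/R_U=e^sw_T$. Consequently
$x(t,s)\asymp x(T,s)\asymp e^sw(t,s)$. We have $e^sw_t=-(e^s\varphi_s)_s$, and
$|e^s\varphi_s|\le Cx(T,s)\to0$ as $s\to-\infty$. Integrating in $t$ and $s$ gives
$x_t=-e^s\varphi_s$.

The equation $e^y=x(t,s)$ therefore defines a Lipschitz $C^1$ function $s(t,y)$ on
$[0,T]\times\R$. From now on $w$ is evaluated at $(t,s(t,y))$. Put $p=e^{y-s}$ and
$\varrho=p/w$. Then
\[
s_y=\varrho\asymp1,\qquad s_t=\Phi'(w)\,\partial_s\ln w,\qquad
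p\asymp w\asymp\omega(y).
\]
Differentiating gives
\[
p_y=p(1-\varrho),\qquad
\varrho_y=\varrho(1-\varrho-\varrho\,\partial_s\ln w),\qquad
p_t=-p\,\Phi'(w)\,\partial_s\ln w=-\partial_y[\Phi(w)].
\]
These formulas and Step~2 give the bounds on $p$ in (R2), with $\nu=\frac12$.
Define $V(t,y)=g(y)+\int_t^T\Phi(w)\,dt'$. Since $p(T,\cdot)=g'$, the last formula
shows that $V_y=p$.

\medskip\noindent\emph{Step 4: the saddle point.}
With $q=p-p_y=p^2/w\asymp\omega$, we have
\[
H=\lambda_0F(\Sigma)+p\,a\tp\hat\mu-\tfrac12q\,a\tp\Sigma a .
\]
Set $\Sigma^*=\hat\Sigma(w)$ and $a^*=\varrho^{-1}(\Sigma^*)^{-1}\hat\mu$, and let
$\rho_0=\sup|a^*|$. Both functions are bounded, Lipschitz in $y$ and
$\frac12$-H\"older in $t$. At $z^*=(a^*,\Sigma^*)$ we have $\nabla_aH=0$,
$\nabla_\Sigma H=\Xi(w)$ and $H=\Phi(w)=-V_t$. Since $H$ is concave in $a$ and
convex in $\Sigma$, $z^*$ is a saddle point. This proves (R2).

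Write $\xi=a-a^*$ and $\Delta=\Sigma-\Sigma^*$. Then
\[
G^1=q(\Sigma\xi+\Delta a^*),\qquad
G^2=\Xi(w)+\lambda_0\bigl(\nabla F(\Sigma)-\nabla F(\Sigma^*)\bigr)
-\tfrac q2\bigl(aa\tp-a^*(a^*)\tp\bigr).
\]
In $G^1\cdot\xi+G^2\cdot\Delta$ the terms $q\,\xi\tp\Delta a^*$ cancel. What
remains is $\frac q2\xi\tp(\Sigma+\Sigma^*)\xi$ plus the left side of
\eqref{eq:sharp}. This proves \eqref{eq:stable}. Between $z^*$ and $z$, the
functions $G^1$ and $\partial_yH$ change by at most $C\omega(|\xi|+|\Delta|)$, and
$G^2$ changes by at most $C(\omega|\xi|+|\Delta|)$. This proves \eqref{eq:lip}.

Finally, It\^o's formula gives, for all $\alpha\in\mathcal A$ and
$\Sigma\in\mathcal B$,
\begin{equation}\label{eq:verif}
J(\alpha,\Sigma)-V(0,y_0)=\E\int_0^T
\bigl[H(t,Y_t,\alpha_t,\Sigma_t)-H(t,Y_t,z^*(t,Y_t))\bigr]dt .
\end{equation}
If one player uses the Lipschitz rule $a^*$ or $\Sigma^*$, then \eqref{eq:Y} has a
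strong solution against any control of the other. The integrand is nonnegative in
the first case and nonpositive in the second. Hence $v_0=V(0,y_0)$. \qed

\subsection{Proof of Proposition~\ref{prop:drift}}\label{app:drift}

For each $(y,p)$, the function $\ell+b\cdot p$ is uniformly strongly
concave--convex in $z$. It has a unique saddle point $\hat z(y,p)$, which is
Lipschitz for $p$ in bounded sets. Its saddle value $\mathsf H(y,p)$ is globally
Lipschitz in $p$, and $\mathsf H(\cdot,0)$ is bounded. By the envelope argument
given for \eqref{eq:envelope} below, $\mathsf H$ has bounded Lipschitz first
derivatives for $p$ in bounded sets. Consider
\[
V_t+\tfrac12\sigma\sigma\tp\cdot\nabla^2V+\mathsf H(y,\nabla V)=0,\qquad
V(T,\cdot)=g .
\]
Duhamel's formula defines a contraction in the norm $\sup(|V|+|\nabla V|)$ on time
intervals of a fixed small length. This gives a solution on $[0,T]$ with bounded
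gradient. The source term is bounded, so $\nabla V$ is $\frac12$-H\"older for the
parabolic distance, and then so is the source term. The Schauder estimate for the
heat equation \citep[Section~IV.2]{lsu} shows that $V_t$ and $\nabla^2V$ are
bounded and $\frac12$-H\"older. Hence the spatial gradient of the source term is
bounded and $\frac12$-H\"older. The same estimate, applied to $\nabla V$, gives
(R2) with $z^*=\hat z(y,\nabla V)$. Condition (R1) is clear, and (R3) follows from
the comment after Definition~\ref{def:regular}. \qed

\subsection{Proof of Theorem~\ref{thm:static}}\label{app:static}

The constants in this proof do not depend on $A$ or $\bar\Sigma$.

\medskip\noindent\emph{The lower value.}
The choice $\alpha=0$ gives $\underline u\ge g(y_0)$. For any
$\alpha\in\mathcal A$, let $I=\E\int_0^T\alpha_t^2dt$. The function
$g(y)=e^{\gamma y}/\gamma$ is increasing and concave. Against a constant $\Sigma$,
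Jensen's inequality gives
\[
J(\alpha,\Sigma)\le g\bigl(y_0+|\hat\mu|\sqrt{TI}-\tfrac12\Sigma I\bigr)
+\lambda_0TF(\Sigma).
\]
If $I\le\bar\Sigma^{-1/2}$, the market takes $\Sigma=\Sigma_0$, and
$J\le g(y_0)+C\bar\Sigma^{-1/4}$. Otherwise it takes $\Sigma=\bar\Sigma$. Since
$|\hat\mu|\sqrt{TI}\le\hat\mu^2T/\bar\Sigma+\bar\Sigma I/4$, we then have
\[
J\le-c\exp\bigl(|\gamma|\bar\Sigma^{1/2}/4\bigr)+C\bar\Sigma^2 .
\]
This is less than $g(y_0)$ for large $\bar\Sigma$.

\medskip\noindent\emph{The upper value.}
Let $\epsilon\in(0,1)$. The investor holds the proportion
$\epsilon\operatorname{sgn}\hat\mu$ until
$\tau=T\wedge\inf\{t:|Y_t-y_0|=1\}$, and holds cash afterwards. Against any
$\Sigma\in\mathcal B$ this defines a process in $\mathcal A$. Let
$I'=\E\int_0^T\Sigma_tdt$. By It\^o's formula,
\[
\E g(Y_T)-g(y_0)=\E\int_0^\tau g'(Y_t)
\bigl(\epsilon|\hat\mu|-\tfrac{1-\gamma}2\epsilon^2\Sigma_t\bigr)dt
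\ge c\epsilon\,\E\tau-C\epsilon^2I'.
\]
Also $\mathbb P(\tau<T)\le\E|Y_\tau-y_0|\le C\epsilon(1+I')$, so that
$\E\tau\ge T-C\epsilon(1+I')$. Both penalties satisfy $\Sigma\le C(1+F(\Sigma))$.
Therefore
\[
J\ge g(y_0)+cT\epsilon-C\epsilon^2
+(\lambda_0-C\epsilon^2)\,\E\int_0^TF(\Sigma_t)\,dt\ge g(y_0)+\tfrac12cT\epsilon
\]
for a fixed small $\epsilon$. This proves the bound on $\bar u$. If $A$ is as in
Proposition~\ref{prop:portfolio}, we play the same rule against the Lipschitz
rule $\Sigma^*$. Then $J\le v_0$ by \eqref{eq:verif}, which proves the bound on
$v_0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $z=\Pi_Zf$, define the \emph{ideal signal}
\[
\bar S^i(t,y,f)=G^i(t,y,z)+\kappa\,\omega_i(y)(f^i-z^i).
\]
We show that $\bar S$ drives the outputs towards $f^*$, and then that the actual
signal $S$ is close to $\bar S$ in conditional mean.

\begin{lem}\label{lem:normal}
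We have $\bar S\cdot(f-f^*)\ge\frac{c_0}4\|f-f^*\|_y^2$ and
$|\bar S^i|\le C\omega_i^{1/2}\|f-f^*\|_y$.
\end{lem}

\begin{proof}
Put $\xi=(f-z)-(f^*-z^*)$. By \eqref{eq:target},
\[
\bar S^i=G^i(z)-G^i(z^*)+\kappa\omega_i\xi^i .
\]
The maps $\Pi_{Z^i}$ and $\mathrm{Id}-\Pi_{Z^i}$ are nonexpansive, so
\eqref{eq:lip} gives the second bound. Since $(f^i-z^i)\cdot(z^i-z^{*i})\ge0$,
\eqref{eq:stable} gives $\bar S\cdot(z-z^*)\ge c_0\|z-z^*\|_y^2$. By Young's
inequality and \eqref{eq:lip},
\[
\bar S\cdot\xi\ge\frac\kappa2\|\xi\|_y^2-\frac{C_0}\kappa\|z-z^*\|_y^2 .
\]
Adding these inequalities and using $\kappa\ge\kappa_0$, we get
$\bar S\cdot(f-f^*)\ge\frac{c_0}2(\|z-z^*\|_y^2+\|\xi\|_y^2)$. The first bound
follows, because $f-f^*=(z-z^*)+\xi$.
\end{proof}

Fix $\theta$ and a player $i$. Let $\E_n$ denote conditional expectation given the
path up to $t_n$.

\begin{lem}\label{lem:moment}
All moments of $\hat P_n$ are bounded uniformly in $n$, $N$ and $\theta$.
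Moreover, $\E|(\nabla_\theta f^i_n)\tp S^i_n|^2\le CM^2/h$.
\end{lem}

\begin{proof}
Equation \eqref{eq:backprop} has the form
$\hat P_n=\mathcal J_n\tp\hat P_{n+1}+hl_n$, where
$\mathcal J_n=\mathrm{Id}+h\Gamma^0_n+\sum_{j=1}^d\Gamma^j_n\Delta W^j_n$. The
coefficients $\Gamma^j_n$ and $l_n$ are bounded and known at time $t_n$. For even
$q$ and any vector $\xi$ known at time $t_n$, we have
$\E_n|\mathcal J_n\xi|^q\le(1+C_qh)|\xi|^q$, because the terms linear in
$\Delta W_n$ have mean zero. So the products $\mathcal J_{n'}\cdots\mathcal J_n$
have bounded moments. Solving the recursion and using $|\nabla g|\le C\omega$
proves the first claim. The second follows from H\"older's inequality and
\[
|S^i_n|\le C(1+|\hat P_{n+1}|)(1+|\Delta W_n|/h)+Ce^{C|Y_n|}.\qedhere
\]
\end{proof}

For $\beta\ge1$, write
\[
\langle\xi\rangle=h\sum_{n<N}e^{\beta t_n}\E\xi_n,\qquad
d_n=\|f_n-f^*(t_n,Y_n)\|_{Y_n},\qquad\Err_\beta=\langle d^2\rangle\ge\Err .
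\]
Let $\bar S^i_n=\bar S^i(t_n,Y_n,f_n)$, and let
$\mathcal R_n=\E_nS^i_n-\bar S^i_n$ be the bias of the signal.

\begin{lem}\label{lem:key}
There are $\beta_0$ and $C$, independent of $\beta$, such that for
$\beta\ge\beta_0$ and $h\le1/\beta$,
\[
\bigl\langle|\mathcal R|^2/\omega_i\bigr\rangle
\le\frac C\beta\,\Err_\beta+Ce^{\beta T}h^\nu .
\]
\end{lem}

\begin{proof}
\emph{Step 1: three identities.} We have
\begin{equation}\label{eq:envelope}
\partial_tp+\nabla_yH(z^*)=0 .
\end{equation}
Indeed, fix $t$ and write $z=z^*(t,y)$ and $\tilde z=z^*(t,\tilde y)$. By the
saddle inequalities, the difference $H(\tilde y,\tilde z)-H(y,z)$ lies between
$H(\tilde y,z^1,\tilde z^2)-H(y,z^1,\tilde z^2)$ and
$H(\tilde y,\tilde z^1,z^2)-H(y,\tilde z^1,z^2)$. Both bounds equal
$\nabla_yH(y,z)\cdot(\tilde y-y)+o(|\tilde y-y|)$. Differentiating the Isaacs
equation now gives \eqref{eq:envelope}. Direct differentiation of $H$ also gives
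\begin{equation}\label{eq:HH}
\nabla_zH=\nabla_z\mathcal H(y,z,p,\nabla p\,\sigma),\qquad
\nabla_yH=\nabla_y\mathcal H(y,z,p,\nabla p\,\sigma)+\mathcal L^zp .
\end{equation}

\emph{Step 2: the error of the adjoint.} Define
\[
e_n=\E_n\hat P_n-p(t_n,Y_n),\qquad\bar e_n=\E_ne_{n+1},\qquad
\zeta_n=h^{-1}\E_n[e_{n+1}\Delta W_n\tp].
\]
Then $e_N=0$. Below, functions without arguments are evaluated at
$(t_n,Y_n,z_n)$. Apply It\^o's formula to $p$ on $[t_n,t_{n+1}]$ with frozen
coefficients, and apply Gaussian integration by parts. Together with (R2), these
give respectively
\begin{align*}
\E_n\hat P_{n+1}&=p+h(\partial_tp+\mathcal L^{z_n}p)+\bar e_n
+O(\omega h^{1+\nu/2}),\\
h^{-1}\E_n[\hat P_{n+1}\Delta W_n\tp]&=\nabla p\,\sigma+\zeta_n
+O(\omega h^{\nu/2}).
\end{align*}
The gradients of $\mathcal H$ are affine in $(P,Q)$, with bounded coefficients
known at time $t_n$. Put $\pi_n=|\bar e_n|+|\zeta_n|+\omega h^{\nu/2}$. By
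\eqref{eq:HH}, $\E_n\nabla_z\mathcal H_n=\nabla_zH+O(\pi_n)$, and so
\begin{equation}\label{eq:bias}
|\mathcal R_n|\le C\pi_n .
\end{equation}
Taking conditional expectations in \eqref{eq:backprop}, and using
\eqref{eq:envelope} and \eqref{eq:HH}, we obtain
\[
e_n=\bar e_n+h\bigl[\nabla_yH(z_n)-\nabla_yH(z^*)\bigr]
+h\sum_j(-1)^j\chi_{ij}(D^j_n)\tp G^j(z_n)+O(h\pi_n).
\]
The bracket is $O(\omega_i^{1/2}d_n)$ by \eqref{eq:lip}.

The vector $G^j(z_n)$ need not be small when a constraint binds. However,
$f^j_n-z^j_n$ is an outer normal to $Z^j$ at $z^j_n$. Hence the function
$y\mapsto(f^j_n-z^j_n)\cdot z^j_n(\theta,y)$ is maximal at $y=Y_n$, which gives
$(D^j_n)\tp(f^j_n-z^j_n)=0$. By Lemma~\ref{lem:normal},
\[
(D^j_n)\tp G^j(z_n)=(D^j_n)\tp\bar S^j_n=O(\omega_j^{1/2}d_n).
\]
Since $\chi_{ij}\omega_j\le C\omega_i$, we conclude that
\begin{equation}\label{eq:rec}
|e_n|\le|\bar e_n|+Ch\bigl(|\bar e_n|+|\zeta_n|+\omega_i^{1/2}\tilde d_n\bigr),
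\qquad\tilde d_n:=d_n+\omega^{1/2}h^{\nu/2}.
\end{equation}

\emph{Step 3: a weighted Bessel inequality.} Put
\[
\mathsf a_n=\E\frac{|e_n|^2}{\omega_i(Y_n)},\qquad
\mathsf b_n=\E\frac{|\bar e_n|^2}{\omega_i(Y_n)},\qquad
\mathsf c_n=\E\frac{|\zeta_n|^2}{\omega_i(Y_n)} .
\]
These are finite by Lemma~\ref{lem:moment}. Let
$\rho=\omega_i(Y_{n+1})/\omega_i(Y_n)$. Taylor's formula gives
\[
\E_n\rho\le1+Ch,\qquad|\E_n[\rho\Delta W_n]|\le Ch,\qquad
\E_n[\rho|\Delta W_n|^2]\le Ch .
\]
Apply the inequality $|e_{n+1}|^2/\rho\ge2e_{n+1}\cdot\xi-\rho|\xi|^2$ with
$\xi=\bar e_n+c_1\zeta_n\Delta W_n$. This gives
\[
\E_n\bigl[|e_{n+1}|^2/\rho\bigr]\ge(1-Ch)|\bar e_n|^2+(2c_1-Cc_1^2)h|\zeta_n|^2,
\]
with $C$ independent of $c_1>0$. Taking $c_1=1/C$, we obtain
\begin{equation}\label{eq:bessel}
\mathsf a_{n+1}\ge(1-Ch)\mathsf b_n+c_1h\,\mathsf c_n .
\end{equation}
In particular $\mathsf b_n\le2\mathsf a_{n+1}$ if $\beta_0$ is large, since
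$h\le1/\beta_0$.

\emph{Step 4: summation.} Square \eqref{eq:rec}. By Young's inequality and
$h\le1/\beta$, for large $\beta_0$,
\[
|e_n|^2\le\Bigl(1+Ch+\frac{\beta h}4\Bigr)|\bar e_n|^2+\frac{c_1}2h|\zeta_n|^2
+\frac C\beta h\,\omega_i\tilde d_n^{\,2}.
\]
Divide by $\omega_i(Y_n)$, take expectations and use \eqref{eq:bessel}. After
increasing $\beta_0$ once more,
\[
\mathsf a_n+h\Bigl(\mathsf b_n+\frac{c_1}2\mathsf c_n\Bigr)
\le\Bigl(1+Ch+\frac{\beta h}2\Bigr)\mathsf a_{n+1}
+\frac C\beta h\,\E\tilde d_n^{\,2}
\le e^{\beta h}\mathsf a_{n+1}+\frac C\beta h\,\E\tilde d_n^{\,2}.
\]
Multiply by $e^{\beta t_n}$ and sum over $n$. The terms in $\mathsf a$ telescope
and $\mathsf a_N=0$, so
$\langle\mathsf b+\mathsf c\rangle\le C\beta^{-1}\langle\tilde d^{\,2}\rangle$.
Since $\E\tilde d_n^{\,2}\le2\E d_n^2+Ch^\nu$, the lemma follows from
\eqref{eq:bias}.
\end{proof}

\begin{proof}[Proof of the theorem]
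Define
\[
\mathcal T_i(\theta)=\bigl\langle S^i\cdot\nabla_\theta f^i\,
(\theta^i-\bar\theta^i)\bigr\rangle,\qquad
I_i(\theta)=\bigl\langle\bar S^i\cdot(f^i-f^{*i})\bigr\rangle
-\frac{c_0}{16}\Err_\beta .
\]
By \eqref{eq:approx}, the vector $\nabla_\theta f^i_n(\theta^i_n-\bar\theta^i_n)$
differs from $f^i_n-f^{*i}$ by at most $\varepsilon e^{|Y_n|}$. It is known at
time $t_n$, so in $\mathcal T_i$ we may replace $S^i_n$ by
$\bar S^i_n+\mathcal R_n$. The Cauchy--Schwarz inequality and Lemmas
\ref{lem:normal} and \ref{lem:key} give
\[
\bigl|\mathcal T_i-\langle\bar S^i\cdot(f^i-f^{*i})\rangle\bigr|
\le C\beta^{-1/2}\Err_\beta+C_\beta(\varepsilon+h^{\nu/2})\Err_\beta^{1/2}
+C_\beta\,\varepsilon h^{\nu/2},
\]
where only $C_\beta$ depends on $\beta$. Fix $\beta\ge\beta_0$ with
$C\beta^{-1/2}\le c_0/32$. From now on constants may depend on $\beta$. We may
assume that $h\le1/\beta$, since otherwise \eqref{eq:main} follows from the
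uniform bound $\Err\le C$. Young's inequality and Lemma~\ref{lem:normal} now
yield, for every $\theta$,
\begin{equation}\label{eq:minty}
\mathcal T_i\ge I_i-C(\varepsilon^2+h^\nu),\qquad I_1+I_2\ge\frac{c_0}8\,\Err .
\end{equation}

Consider the Lyapunov functions
\[
\mathcal V_i(\theta)=\frac h{2\eta_i}\sum_{n<N}e^{\beta t_n}
|\theta^i_n-\bar\theta^i_n|^2\in[0,CR^2/\eta_i].
\]
Each date has its own projection, which does not increase the distance to
$\bar\theta^i_n$. So, by Lemma~\ref{lem:moment} and \eqref{eq:minty}, an update of
player $i$ from $\theta$ to $\theta'$ satisfies
\begin{equation}\label{eq:descent}
\E[\mathcal V_i(\theta')\mid\theta]\le\mathcal V_i(\theta)-I_i(\theta)
+C\bigl(\varepsilon^2+h^\nu+\eta_iM^2/h\bigr).
\end{equation}
For the simultaneous scheme, add \eqref{eq:descent} over the two players and the
$K$ iterations, and use the second inequality in \eqref{eq:minty}. This proves
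\eqref{eq:main}.

In the alternating scheme, $I_2$ is evaluated at the parameter $\theta'$ reached
after the update of player~1. We claim that, for any two parameters,
\begin{equation}\label{eq:Ilip}
|I_2(\theta')-I_2(\theta)|\le CM\Delta,\qquad
\Delta^2:=h\sum_n|\theta_n'-\theta_n|^2 .
\end{equation}
To see this, run both forward passes with the same noise. Then
\[
|f_n'-f_n|\le C|Y_n'-Y_n|+Me^{|Y_n|}|\theta_n'-\theta_n|.
\]
Since $b$ and $\sigma$ are Lipschitz, the discrete Gronwall inequality gives
$\E|Y_n'-Y_n|^2\le CM^2\Delta^2$. By (R1) and (R2), on the set
$|f|\le C(1+|y|)$ the integrand of $I_2$ is locally Lipschitz in $(y,f)$, with
constant at most $Ce^{C|y|}$. The Cauchy--Schwarz inequality gives
\eqref{eq:Ilip}.

For an update of player~1, Lemma~\ref{lem:moment} gives
$\E\Delta\le C\eta_1Mh^{-1/2}$. Replacing $I_2(\theta')$ by $I_2(\theta)$
therefore costs at most $C\eta_1M^2/h$ per iteration, and \eqref{eq:main} follows
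as before.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:portfolio}}\label{app:worst}

\emph{Step 1: the training error.}
By Appendix~\ref{app:portfolio}, the targets are $f^{*1}=a^*$ and
$f^{*2}=\Sigma^*-\Xi(w)/(\kappa(1+\omega))$. They are bounded and uniformly
Lipschitz in $y$. Let $\Lambda$ exceed their bounds and their Lipschitz constants.
Choose $\bar\theta^i_n$ so that \eqref{eq:relu} interpolates $f^{*i}(t_n,\cdot)$
at the points $j/\sqrt N$, $|j|\le N$. The error is at most $\Lambda N^{-1/2}$ for
$|y|\le\sqrt N$. Elsewhere it is at most $2\Lambda\le2\Lambda N^{-1/2}e^{|y|}$. So
Assumption~\ref{as:net} holds with
\[
M=1,\qquad R^2=4\Lambda^2(2N+1),\qquad\varepsilon=2\Lambda N^{-1/2}.
\]
The ratio $\omega_1/\omega_2$ is bounded, and so is $\omega_2/\omega_1$ if
$\inf g'>0$. Theorem~\ref{thm:main} now gives $\E\,\Err(\hat\theta)\le CN^{-1/2}$.

\medskip\noindent\emph{Step 2: the error along the optimal path.}
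Fix $\theta$, and put $\delta=(\Err(\theta)+h)^{1/4}\le C$. The functions
$\xi_n(y)=|z_n(\theta,y)-z^*(t_n,y)|$ are uniformly bounded and Lipschitz. Let $Y$
solve \eqref{eq:Y} when both players use the rules given by $\theta$. At the dates
$t_n$ it agrees with the forward pass. By the Cauchy--Schwarz inequality and
$\E[1/\omega(Y_{t_n})]\le C$,
\[
h\sum_n\E\,\xi_n(Y_{t_n})\le C\,\Err(\theta)^{1/2}.
\]
Let $Y^*$ solve \eqref{eq:Y} under $z^*$, with the same noise. On
$[t_n,t_{n+1})$ the controls of $Y$ and $Y^*$ differ by at most
$\xi_n(Y_{t_n})+C(h^{1/2}+|Y_t-Y_{t_n}|+|Y_t-Y_t^*|)$. Gronwall's inequality gives
$\E|Y_t-Y^*_t|^2\le C\delta^2$. Hence
\begin{equation}\label{eq:opt}
h\sum_n\E\,\xi_n(Y^*_{t_n})\le C\delta .
\end{equation}

\medskip\noindent\emph{Step 3: a pointwise bound.}
The diffusion $Y^*$ has bounded coefficients that are Lipschitz in $y$. Its
variance rate $\varrho^{-2}\hat\mu\tp(\Sigma^*)^{-1}\hat\mu$ is bounded away from
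zero. Its generator can thus be written in divergence form, uniformly elliptic
and with bounded coefficients. By the Gaussian lower bound of \citet{aronson}, the
density of $Y^*_t$ is at least $ct^{-1/2}e^{-C(y-y_0)^2/t}$ for $0<t\le T$.

Let $L\ge1$, $n\ge1$ and $|y-y_0|\le L\sqrt{t_n}$. Then $\xi_n\ge\xi_n(y)/2$ on an
interval around $y$ of length $c\,\xi_n(y)\sqrt{t_n}\le\sqrt{t_n}$. Therefore
\begin{equation}\label{eq:point}
\xi_n(y)^2\le Ce^{CL^2}\,\E\,\xi_n(Y^*_{t_n}).
\end{equation}
This also holds for $n=0$ and $y=y_0$, because $\xi_0$ is bounded.

\medskip\noindent\emph{Step 4: an arbitrary opponent.}
Let the investor use the rule given by $\theta$ against some
$\Sigma\in\mathcal B$, and let $\tilde Y$ be the resulting state. In
\eqref{eq:verif} we have $H(z^*)\le H(a^*,\Sigma_t)$, and $H$ is Lipschitz in $z$
with constant $C(1+\omega)$. Hence
\[
v_0-J\le Ch^{1/2}+C\sum_n\int_{t_n}^{t_{n+1}}
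\E\bigl[(1+\omega(\tilde Y_t))\,\xi_n(\tilde Y_{t_n})\bigr]dt .
\]
The coefficients of $\tilde Y$ are bounded, so
$\mathbb P(|\tilde Y_t-y_0|>L\sqrt t)\le Ce^{-cL^2}$, uniformly in $\Sigma$. On
this event, taken at $t_n$, we use the Cauchy--Schwarz inequality. Outside it we
use \eqref{eq:point} and then \eqref{eq:opt}. This gives
\[
v_0-J\le C\bigl(h^{1/2}+e^{-cL^2}+e^{CL^2}\delta^{1/2}\bigr).
\]
For small $\delta$, choose $L$ so that the last two terms are equal. Otherwise
take $L=1$. In both cases
$v_0-\underline J(\theta)\le C(\Err(\theta)+h)^{2\vartheta}$ for some
$\vartheta\in(0,\frac12)$ that is independent of $\theta$ and $N$.

Exchanging the players gives the same bound for $\bar J(\theta)-v_0$. Since
$\underline J(\theta)\le\bar J(\theta)$, both numbers lie within
$C(\Err(\theta)+h)^{2\vartheta}$ of $v_0$. Taking $\theta=\hat\theta$, we conclude
by Jensen's inequality and Step~1. \qed

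\end{document}
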